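\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Minimax Risk for Missing Mass Estimation\\ via the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rajaraman, Thangaraj and Suresh showed that the minimax squared error for estimating the missing mass of $n$ samples is asymptotically between $0.25/n$ and $0.6179/n$, and that the worst-case risk of the Good-Turing estimator is between $0.6080/n$ and $0.6179/n$. A short, self-contained proof of these bounds is given. The lower bound compares an arbitrary estimator directly with Good-Turing, using the product rule and the mean value theorem. With no further work, the proof gives the recent theorem of Yi and You that both risks are asymptotic to $K/n$, where $K\approx0.608037$.
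\end{abstract}

\section{Introduction}

The missing mass of a sample is the chance that one more draw produces a symbol not seen so far. It is the weight that a language model should reserve for new words~\cite{GS95}, and the share of a population that an ecological survey has failed to cover~\cite{CL92}.

Let $X^n=(X_1,\ldots,X_n)$ be drawn independently from an unknown distribution $p$ on $\mathcal{X}=\{1,2,\ldots\}$. Let $N_u$ count the occurrences of $u$ in $X^n$, and write $u\notin X^n$ when $N_u=0$. The missing mass is
\[
M\triangleq\sum_{u}p(u)\,\I(N_u=0).
\]
For an estimator $\hat M:\mathcal{X}^n\to[0,1]$, the risk at $p$, the worst-case risk and the minimax risk are
\begin{gather*}
R_n(\hat M,p)\triangleq E\big[(\hat M(X^n)-M)^2\big],\\
R_n(\hat M)\triangleq\sup_pR_n(\hat M,p),\qquad
R_n^*\triangleq\inf_{\hat M}R_n(\hat M).
\end{gather*}
Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. In particular, they depend on neither the distribution nor the estimator.

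\subsection{Good-Turing estimator and earlier work}

If $\Phi_1$ symbols occur exactly once in $X^n$, the Good-Turing estimate~\cite{Good53} is
\[
G\triangleq\Phi_1/n.
\]
The study of its squared error goes back to Robbins~\cite{Robbins68}. Rajaraman, Thangaraj and Suresh~\cite[Theorems 4 and 11]{RTS17} proved that
\begin{align}
0.6080+o(1)&\le nR_n(G)\le0.6179+o(1),\label{eq:rts1}\\
0.25+o(1)&\le nR_n^*\le0.6179+o(1).\label{eq:rts2}
\end{align}
Their minimax lower bound is a two-step reduction to the minimax theorem for a Bernoulli parameter, which they quote.

Acharya, Bao, Kang and Sun~\cite{ABKS18} identified the limit of $nR_n(G)$ as
\[
K\triangleq\max_{0<z\le1}\psi(z),\qquad \psi(z)\triangleq z(1-z)-z\ln z,
\]
and Skorski~\cite{Skorski21} gave a proof by nonlinear programming that also covers bounded alphabets. The authors of~\cite{ABKS18} further raised $0.25$ to $0.570$ by solving the problem for uniform distributions.

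Recently, Yi and You~\cite{YY26} proved that $nR_n^*\to K$, as part of a finer study of nearly uniform distributions. They perturb arbitrarily many moments of a Poisson mixture, apply an information bound with an orthogonal expansion, and transfer the result to a fixed sample size. An earlier efficiency result for Poisson mixtures is due to Zhang~\cite{Zhang05}.

\subsection{New proof}

Theorem~\ref{thm:main} below is the chain of inequalities
\[
K-O(n^{-1/4})\le nR_n^*\le nR_n(G)\le K+O(n^{-1}).
\]
Since $0.6080<K<0.6179$, it contains both \eqref{eq:rts1} and \eqref{eq:rts2}, as well as the limit found in~\cite{YY26}.

The contribution is the proof of the first inequality. An estimator $G+f$ can beat $G$ only if $E[(G-M)f]$ is negative. We move a fraction $t$ of the probability onto a very large alphabet and observe that $nE[(G-M)f]$ is essentially the derivative in $t$ of $E[Mf]$. For a good estimator, $E[Mf]$ is small at every $t$, so its derivative is small at some $t$. At that point the estimator gains nothing over $G$ to first order.

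One risk calculation therefore serves for both the upper and the lower bound. No auxiliary estimation problem, Bayes risk, information inequality or Poisson sampling model is needed, and none of the cited results is assumed.

Section~\ref{sec:gt} computes the risk of $G$, and Section~\ref{sec:lower} carries out the comparison.

\section{Risk of the Good-Turing Estimator}
\label{sec:gt}

We start from the second-moment expansion used in~\cite{RTS17}. For $u\ne v$, put $s=p(u)+p(v)$. The pair $(N_u,N_v)$ equals $(0,0)$, $(1,0)$ and $(1,1)$ with probabilities $(1-s)^n$, $np(u)(1-s)^{n-1}$ and $n(n-1)p(u)p(v)(1-s)^{n-2}$. With $c_j\triangleq\sum_{u\ne v}p(u)p(v)(1-s)^j$, this gives
\begin{align*}
E[G^2]&=\frac1n\sum_up(u)(1-p(u))^{n-1}+\Big(1-\frac1n\Big)c_{n-2},\\
E[GM]&=c_{n-1},\\
E[M^2]&=\sum_up(u)^2(1-p(u))^n+c_n.
\end{align*}
Since $\binom n2s^2(1-s)^{n-2}$ is a binomial probability,
\begin{align*}
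c_{n-2}-2c_{n-1}+c_n&=\sum_{u\ne v}p(u)p(v)s^2(1-s)^{n-2}\\
&=O(n^{-2}).
\end{align*}
Consequently,
\begin{align}
nR_n(G,p)&=\sum_up(u)(1-p(u))^{n-1}-c_{n-2}\nonumber\\
&\quad+\sum_unp(u)^2(1-p(u))^n+O(n^{-1}).\label{eq:powers}
\end{align}

Next we replace the powers by exponentials. Let $x\in[0,1]$ and $m\in\{n-2,n-1,n\}$. From $0\le e^{-x}-(1-x)\le x^2$ we get $|(1-x)^m-e^{-mx}|\le mx^2e^{-(m-1)x}$. Also $|e^{-mx}-e^{-nx}|\le2xe^{-mx}$. Hence, with $y=nx$,
\[
|(1-x)^m-e^{-nx}|\le\frac{e^3}{n}(y^2+2y)e^{-y}.
\]
The right side is $O(n^{-1})$, even after multiplication by $y$. The weights $p(u)$ and $p(u)p(v)$ each sum to at most one, so the replacement changes \eqref{eq:powers} by $O(n^{-1})$. Adding the terms $u=v$ to the double sum changes it by a further $\sum_up(u)^2e^{-2np(u)}\le1/n$, and turns that sum into a square. We arrive at the following form of~\cite[Theorem 2]{Skorski21}.

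\begin{lemma}
\label{lem:risk}
For any $p$, let $U\sim p$ and $Z=e^{-np(U)}$. Then
\[
nR_n(G,p)=E[Z-Z\ln Z]-(E[Z])^2+O(n^{-1}).
\]
\end{lemma}

\subsection{Upper bound on the worst-case risk}

The function $z-z\ln z$ is concave. By Jensen's inequality, the main term in Lemma~\ref{lem:risk} is at most $\psi(E[Z])$, and so
\begin{equation}
nR_n(G)\le K+O(n^{-1}).\label{eq:upper}
\end{equation}
(A tangent-line form of this step is used for Poisson sampling in~\cite{YY26}.) Maximizing the two terms of $\psi$ separately gives $K\le\frac14+e^{-1}<0.6179$. In the other direction, $K\ge\psi(\frac37)=0.60802\ldots$

\subsection{Distributions that nearly attain the bound}

Let $e^{-\lambda}$, with $\lambda>0$, be a maximizer of $\psi$. Let $q$ be uniform on the first $k=\lceil n/\lambda\rceil$ symbols, and let $\nu$ be uniform on $A=\{1,\ldots,n^3\}$. Define
\[
p_t\triangleq(1-t)q+t\nu,\qquad0\le t\le\varepsilon\triangleq n^{-1/4}.
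\]
Each $u\le k$ has $np_t(u)=\lambda+O(\varepsilon)$, and together these symbols have probability at least $1-\varepsilon$. As $Z$ and $Z-Z\ln Z$ always lie in $[0,1]$, Lemma~\ref{lem:risk} yields
\begin{equation}
nR_n(G,p_t)=K+O(\varepsilon),\qquad0\le t\le\varepsilon.\label{eq:segment}
\end{equation}

\section{Lower Bound on the Minimax Risk}
\label{sec:lower}

We now show that no estimator improves appreciably on $G$ at every $p_t$. Write $E_t$ for expectation when the samples come from $p_t$. Call a function $f$ on $A^n$ \emph{label-invariant} if $f(\sigma x_1,\ldots,\sigma x_n)=f(x_1,\ldots,x_n)$ for every permutation $\sigma$ of $A$. The estimator $G$ is one such function.

\subsection{The cross term as a derivative}

The next lemma combines two familiar devices. One is differentiation of a product measure, as in the Margulis--Russo formula~\cite{Russo81}. The other is the exchange of a sample point with a fresh draw, which underlies the Good-Turing estimator itself.

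\begin{lemma}
\label{lem:derivative}
Let $f:A^n\to[-1,1]$ be label-invariant. The polynomial $F(t)\triangleq E_t[Mf]$ satisfies
\[
nE_t[(G-M)f]=(1-t)F'(t)-E_t[(1-M)f]+O(n^{-1}).
\]
\end{lemma}

\begin{IEEEproof}
With one more independent draw $X_0\sim p_t$,
\[
F(t)=E_t[\I(X_0\notin X^n)f(X^n)].
\]
This is the expectation of a fixed function under a product of $n+1$ copies of $p_t$. Since $(1-t)\frac{d}{dt}p_t=\nu-p_t$, the product rule gives
\begin{equation}
(1-t)F'(t)=\sum_{i=0}^n\big(F_i-F(t)\big),\label{eq:product}
\end{equation}
where $F_i$ is the same expectation with $X_i$ replaced by an independent $Y\sim\nu$. The event $Y\notin X^n$ has probability at least $1-n^{-2}$. In particular,
\[
F_0=E_t[f]+O(n^{-2}).
\]

For $i\ge1$, let $X^{(i)}$ be $X^n$ with $Y$ in position $i$. The displaced draw $X_i$ is independent of $X^{(i)}$, so it can take the place of $X_0$:
\[
F_i=E_t\big[\I(X_i\notin X^{(i)})f(X^{(i)})\big].
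\]
When $Y\notin X^n$, the indicator says that $X_i$ occurs exactly once in $X^n$. In that case, swapping the labels $X_i$ and $Y$ turns $X^n$ into $X^{(i)}$, and so $f(X^{(i)})=f(X^n)$. Therefore
\[
F_i=E_t[\I(N_{X_i}=1)f]+O(n^{-2}).
\]
These indicators sum over $i=1,\ldots,n$ to $\Phi_1=nG$. Thus the right side of \eqref{eq:product} equals $E_t[(1+nG-(n+1)M)f]+O(n^{-1})$, which is the claim.
\end{IEEEproof}

\subsection{Lower bound via the mean value theorem}

It remains to use the fact that a small function cannot have a large derivative throughout an interval. Hodges and Lehmann~\cite{HL51} used a similar idea for the bias term in the Cram\'er--Rao inequality.

\begin{lemma}
\label{lem:lower}
Every estimator $\hat M$ has $nR_n(\hat M)\ge K-O(\varepsilon)$.
\end{lemma}

\begin{IEEEproof}
Since $K<1$, we may assume that $R_n(\hat M)\le1/n$. For $x^n\in A^n$, let $g(x^n)$ be the average of $\hat M(\sigma x_1,\ldots,\sigma x_n)$ over all permutations $\sigma$ of $A$. Relabeling the sample and the distribution together leaves the missing mass unchanged. By convexity of the square, $R_n(g,p_t)\le R_n(\hat M)$ for every $t$.

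The function $f=g-G$ is label-invariant and takes values in $[-1,1]$. For all $t\in[0,\varepsilon]$, the Cauchy--Schwarz inequality and \eqref{eq:upper} give
\begin{align*}
|F(t)|\le E_t|f|&\le\sqrt{R_n(g,p_t)}+\sqrt{R_n(G,p_t)}\\
&=O(n^{-1/2})=O(\varepsilon^2).
\end{align*}
By the mean value theorem, some $t\in(0,\varepsilon)$ has
\[
F'(t)=\frac{F(\varepsilon)-F(0)}{\varepsilon}=O(\varepsilon).
\]
At this $t$, Lemma~\ref{lem:derivative} and the bound on $E_t|f|$ show that $nE_t[(G-M)f]=O(\varepsilon)$. Expanding $(g-M)^2=(G-M+f)^2$, dropping $f^2$ and using \eqref{eq:segment}, we obtain
\begin{align*}
nR_n(\hat M)&\ge nR_n(G,p_t)+2nE_t[(G-M)f]\\
&\ge K-O(\varepsilon),
\end{align*}
as required.
\end{IEEEproof}

Lemma~\ref{lem:lower} and \eqref{eq:upper} together prove the main result.

\begin{theorem}
\label{thm:main}
The minimax risk and the worst-case Good-Turing risk satisfy
\[
\frac Kn-O(n^{-5/4})\le R_n^*\le R_n(G)\le\frac Kn+O(n^{-2}),
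\]
where $0.6080<K<0.6179$. In particular, \eqref{eq:rts1} and \eqref{eq:rts2} hold.
\end{theorem}

\section{Summary and Open Questions}

The bounds of~\cite{RTS17}, in the sharp form of~\cite{ABKS18,YY26}, follow from one second-moment calculation and one derivative identity. The first gives the risk of the Good-Turing estimator. The second passes that risk on to every other estimator at some point of a single line segment of distributions.

The two error terms in Theorem~\ref{thm:main} do not match, so the order of $R_n^*-K/n$ is not determined here. It would also be of interest to know whether a version of Lemma~\ref{lem:derivative} gives equally short proofs for the total mass of the symbols seen exactly $r$ times.

\end{document}
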